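\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\title{Explicit Dirichlet series for the diagonal scaling solution\\
of the optimal assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bistochastic scaling $X(p)$ of the $p$th Hadamard power of an $n\times n$
non-negative matrix tends to a solution of the optimal assignment problem as
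$p\to\infty$. Sharify, Gaubert and Grigori deduced from o-minimality that its entries
are generalized Dirichlet series, convergent beyond an unspecified abscissa. We construct
these series. Their exponents are read from the max-balanced scaling of the matrix, and
they converge, with an explicit remainder, for $p>4n/\gamma$, where $\gamma$ is a gap
computable in polynomial time. For a generic matrix we give every coefficient in closed
form, and $p>4\log(2n)/\gamma$ suffices. Both ranges are optimal up to a constant factor.
For integer weights, the largest possible abscissa of convergence is $2^{n+O(\log n)}$.

\medskip
\noindent\emph{Keywords:} optimal assignment problem; entropy maximization; matrix
scaling; max-balancing; generalized Dirichlet series; Lagrange inversion.
\end{abstract}

\section{Introduction}

Given a non-negative $n\times n$ matrix $A=(a_{ij})$, the optimal assignment problem asks
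for a permutation $\pi$ maximizing $\omega_\pi(A)=\prod_i a_{i\pi(i)}$. Adding an entropy
term to its linear programming formulation turns it into a matrix scaling problem
\citep{KY}, a device which has become standard in optimal transport \citep{Cuturi}.
For $p>0$, let $X(p)$ be the bistochastic matrix maximizing
\begin{equation}\label{eq:entropy}
\sum_{ij}x_{ij}\log a_{ij}-\frac1p\sum_{ij}x_{ij}\log x_{ij}\enspace .
\end{equation}
\citet{SGG} proved that $X(p)$ tends to the point $X(\infty)$ of largest entropy in the
optimal face. They also proved that every entry of $X(p)$ is a generalized Dirichlet
series $\sum_\alpha c_\alpha\exp(-\alpha p)$, absolutely convergent for large $p$, and
hence that $X(p)-X(\infty)=O(\exp(-cp))$ for some $c>0$. Their argument comes from model
theory. It does not provide the exponents, the coefficients or the domain of convergence,
and they asked for a formula for $c$.

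The leading term has been studied by several authors, mostly for general linear programs.
\citet{CSM} expanded the dual trajectory to first order, with an exponentially small
error. This gives an asymptotic equivalent of each $x_{ij}(p)$, without constants.
\citet{Weed} obtained a non-asymptotic exponential bound on the suboptimality of $X(p)$,
whose rate was improved by \citet{MCM}. \citet[\S4.3]{Schmitzer} bounded the variation
of the dual solution with $p$, independently of the weights. The iteration of
\citet{SGG} in which $p$ increases at every step, which we do not consider here, was
analysed further by \citet{Chizat}. To our knowledge, neither the full series nor its
domain of convergence has been determined.

This paper addresses both questions. Let $\sigma(A)$ be the infimum of the real numbers
$p$ at which the series of all entries converge absolutely. Thus $\exp(-\sigma(A))$ is
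the radius of the punctured disk in the theorem of \citet{SGG}.

In Section~\ref{sec:cuts}, we rewrite the scaling equations along the cuts of a spanning
tree, chosen by means of the max-balanced scaling $M$ of $A$. Each cut yields finitely
many gaps, which are logarithms of ratios of entries of $M$. We call the smallest one
$\gamma$.

In Section~\ref{sec:series}, we show that $x_{ij}(p)/m_{ij}^p$ is a series whose exponents
are sums of gaps. We bound its remainder, and we prove that $\sigma(A)\leq 4n/\gamma$
(Theorem~\ref{th:main}). A formula for $c$ follows along the way.

In Section~\ref{sec:closed}, we treat a class of matrices, called simple, which contains
all matrices outside finitely many hyperplanes in logarithmic coordinates. For these,
every coefficient is a product of linear factors and one determinant
(Theorem~\ref{th:closed}). The entropy maximization problem is then solved by an explicit
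formula for $p>4\log(2n)/\gamma$.

In Section~\ref{sec:lower}, we prove lower bounds. Together with the upper bounds, they
give, for large $n$,
\[
\begin{array}{rcccll}
n\log 2&\leq&\sup\gamma\,\sigma(A)&\leq&4n&\quad\text{over all matrices,}\\[2pt]
\tfrac12\log(n-2)&\leq&\sup\gamma\,\sigma(A)&\leq&4\log(2n)&\quad\text{over simple matrices,}\\[2pt]
2^{n-5}&\leq&\sup\sigma(A)&\leq&n\,2^{n+1}&\quad\text{over integer weights }\log a_{ij}.
\end{array}
\]
The last line should be compared with the result of \citet{Weed} that, for integer
weights, $X(p)$ is nearly optimal once $p$ is of order $n\log n$. The series may start to
converge only exponentially later.

\section{Matrix scaling and max-balancing}\label{sec:cuts}

We first collect the facts we need about scalings. We then compare $X(p)$ with the
Hadamard power of a max-balanced matrix, and derive the system~\eqref{eq:system} on which
the rest of the paper is based.

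\subsection{Background results}

Let $E=\{(i,j)\mid a_{ij}>0\}$ and $A^{(p)}=(a_{ij}^p)$. We assume that $A$ has
\emph{total support}: $E$ is non-empty and each of its elements belongs to a permutation
of non-zero weight.

\begin{theorem}[\citealp{SK,BLN}]\label{th:SK}
There is exactly one bistochastic matrix of the form $DA^{(p)}D'$ with $D,D'$ diagonal
and positive. It is the maximizer $X(p)$ of~\eqref{eq:entropy}.
\end{theorem}

Up to permutations of rows and columns, $A$ is a direct sum of fully indecomposable
matrices, and $X(p)$ splits accordingly. So we assume from now on that $A$ is fully
indecomposable, that $n\geq2$, and that the identity is an optimal permutation. The
digraph whose arcs are the off-diagonal elements of $E$ is then strongly connected.

A non-negative matrix $M$ is \emph{max-balanced} if
\[
\max_{i\in J,\,j\notin J}m_{ij}=\max_{i\notin J,\,j\in J}m_{ij}
\]
for every non-empty proper subset $J$ of $\{1,\dots,n\}$.

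\begin{theorem}[\citealp{SS}]
There is a vector $\varphi\in\R^n$, unique up to an additive constant, such that the
matrix $M$ with entries $m_{ij}=(a_{ij}/a_{ii})\exp(\varphi_i-\varphi_j)$ is
max-balanced. It can be computed in $O(n^2|E|)$ operations.
\end{theorem}

This matrix $M$ is the max-balanced Hungarian scaling studied by \citet{Hook}. We shall
use the following known characterization.

\begin{lemma}\label{lem:cycle}
An irreducible non-negative matrix is max-balanced if and only if every arc is a lightest
arc of some cycle.
\end{lemma}

\begin{proof}
A cycle which leaves $J$ also enters it, and conversely, so the condition is sufficient.
For necessity, take an arc $(i,j)$ and let $J$ be the set of nodes reachable from $j$ by
arcs of weight at least $m_{ij}$. All arcs leaving $J$ are lighter than $(i,j)$, so
$(i,j)$ cannot enter $J$. Hence $i\in J$.
\end{proof}

We have $m_{ii}=1$. Since the identity is optimal, the product of the entries of $M$ along
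a cycle is at most $1$. By Lemma~\ref{lem:cycle}, it follows that $m_{ij}\leq1$, with
equality if and only if $(i,j)$ belongs to an optimal permutation.

\subsection{An a priori estimate}

For $e\in E$, we set
\[
w_e(p)=x_e(p)/m_e^p\enspace .
\]
The stability theorem of \citet{Schmitzer} bounds these ratios by $\exp(O(n\log n))$.
To obtain the right order for $\sigma(A)$ we need a singly exponential bound.

\begin{lemma}\label{lem:apriori}
For all $p>0$ and $e\in E$, we have $3^{1-n}\leq w_e(p)\leq3^{n-1}$.
\end{lemma}

\begin{proof}
Since $M^{(p)}$ is max-balanced, we may take $p=1$. Write
$x_{ij}=m_{ij}y_j/\sum_l m_{il}y_l$ with $y>0$, and put $y(J)=\sum_{j\in J}y_j$. We claim
that every non-empty proper subset $J$ can be enlarged by some number $k\geq1$ of
elements so that $y(J)$ is multiplied by at most $3^k$.

Normalize $y(J)=1$, and let $t_1\leq t_2\leq\cdots$ be the values $y_j$, $j\notin J$.
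Let $\mu\in(0,1]$ be the largest weight of an arc leaving $J$, which is also the largest
weight of an arc entering $J$. A row $i\notin J$ of $X$ puts a mass at most
$\mu/(\mu+y_i)$ on the columns of $J$. The row of a heaviest arc leaving $J$ puts a mass
at least $\mu t_1/(1+\mu t_1)$ outside $J$. In a bistochastic matrix, the masses entering
and leaving $J$ are equal, so
\[
\frac{t_1}{1+\mu t_1}\leq\sum_k\psi(t_k),\qquad\psi(t):=\frac1{\mu+t}\enspace .
\]
If the claim fails, then $t_1+\dots+t_k>3^k-1=\tau_1+\dots+\tau_k$ for all $k$, where
$\tau_k=2\cdot3^{k-1}$. By convexity,
$\psi(t_k)-\psi(\tau_k)\leq-|\psi'(t_k)|(t_k-\tau_k)$. As $|\psi'(t_k)|$ is
non-increasing in $k$, summation by parts gives $\sum_k\psi(t_k)\leq\sum_k\psi(\tau_k)$.
Therefore
\[
\frac2{1+2\mu}\leq\frac1{2+\mu}+\sum_{k\geq2}\frac1{\tau_k}\leq\frac1{2+\mu}+\frac14\enspace .
\]
This is impossible, because
$\frac2{1+2\mu}-\frac1{2+\mu}=\frac3{(1+2\mu)(2+\mu)}\geq\frac13$.

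Applying the claim repeatedly from $J=\{j\}$, we get $\sum_l y_l\leq3^{n-1}y_j$ for every
$j$. The lemma follows from $y_i\leq\sum_l m_{il}y_l\leq\sum_l y_l$.
\end{proof}

\subsection{The cut equations}

We now view $E$ as the edge set of a connected bipartite graph, whose vertices are the
$n$ rows and the $n$ columns. Fix a spanning tree $T$ of maximal weight for $M$ which
contains the $n$ diagonal edges. Such a tree exists because these edges form a forest and
have the largest possible weight. Let
\[
H=\{h\in\C^E\mid h_{ij}=u_i-v_j\text{ for some potentials }u,v\in\C^n\}\enspace .
\]
All norms below are supremum norms, and $\exp$ and $\log$ act entrywise.

To a set $S$ of vertices we associate the vector $\chi^S\in H$ whose potentials are $1$ on
$S$ and $0$ elsewhere. Deleting an edge $f$ from $T$ leaves two components. We write
$\chi^f=\chi^S$, where $S$ is the component containing the row of $f$. Then $\chi^f_f=1$,
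and $\chi^f$ vanishes on the other edges of $T$. An element of $H$ is determined by its
values on $T$, and $T$ has maximal weight, so
\begin{equation}\label{eq:basis}
h=\sum_{f\in T}h_f\chi^f\quad\text{for all }h\in H,
\qquad\qquad
\chi^f_e\neq0\ \Longrightarrow\ m_e\leq m_f\enspace .
\end{equation}
A matrix $X$ supported by $E$ has unit row and column sums if and only if $X-I$ is
orthogonal to $H$. This means that $\sum_e\chi^f_ex_e=d_f$ for all $f\in T$, where
$d_f=1$ if $f$ is diagonal and $d_f=0$ otherwise.

We separate the dominant edges of each cut from the others:
\[
D_f=\{e\in E\mid\chi^f_e\neq0,\ m_e=m_f\},\qquad
P=\{(f,e)\in T\times E\mid\chi^f_e\neq0,\ m_e<m_f\}\enspace .
\]
The \emph{gaps} are the positive numbers
\[
\gamma_{fe}=\log(m_f/m_e),\quad(f,e)\in P,
\qquad\text{and we set}\qquad\gamma=\min_{(f,e)\in P}\gamma_{fe}\enspace ,
\]
with $\gamma=\infty$ if $P$ is empty. For $z\in\C^P$, consider the system
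\begin{equation}\label{eq:system}
\sum_{e\in D_f}\chi^f_e\,w_e+\sum_{e:\,(f,e)\in P}\chi^f_e\,z_{fe}\,w_e=d_f
\quad(f\in T),\qquad w\in\exp(H)\enspace .
\end{equation}
Put $z_{fe}(p)=\exp(-p\gamma_{fe})$. Multiplying the equation of index $f$ by $m_f^p$, and
using Theorem~\ref{th:SK}, we see that \emph{$w(p)$ is the only positive solution
of~\eqref{eq:system} for $z=z(p)$}.

\section{The Dirichlet series}\label{sec:series}

In this section we solve~\eqref{eq:system} in an explicit neighbourhood of $z=0$. Sorting
the optimality conditions by their exponential scale is the idea behind the first-order
analysis of \citet{CSM}; see also \citet{ABG} for the Perron vector of $A^{(p)}$. The
advantage of the cut equations is that their linearization has an inverse bounded in
terms of $n$ alone (Lemma~\ref{lem:linear}).

\subsection{Exponents and domain of convergence}

For $k\in\N^P$, we write $|k|=\sum k_{fe}$ and
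$\langle k,\gamma\rangle=\sum k_{fe}\gamma_{fe}$.

\begin{theorem}\label{th:main}
The system~\eqref{eq:system} has a unique positive solution $w^*$ for $z=0$. Let
\[
R=\max\Bigl(1,\max_{(f,e)\in P}\frac{w_e^*}{w_f^*}\Bigr),\qquad
p_0=\frac{\log R+4\log(2n)}{\gamma}\enspace .
\]
Then
\[
\sigma(A)\leq p_0\leq4n/\gamma\enspace .
\]
More precisely, there are real numbers $C_{ij}(k)$, depending only on $E$, $T$ and the
sets $D_f$, with $C_{ij}(0)=w^*_{ij}$, such that for all $(i,j)\in E$ and $p>p_0$,
\begin{equation}\label{eq:series}
x_{ij}(p)=m_{ij}^p\sum_{k\in\N^P}C_{ij}(k)\exp\bigl(-p\langle k,\gamma\rangle\bigr)\enspace ,
\end{equation}
and the series converges absolutely. For every $N\geq1$, discarding the terms with
$|k|\geq N$ produces an error of at most
\[
w^*_{ij}\,m_{ij}^p\,\frac{\theta^N}{3n(1-\theta)},\qquad
\theta=\exp\bigl(-\gamma(p-p_0)\bigr)\enspace .
\]
\end{theorem}

The proof is given in Section~\ref{sec:proof}. We first draw two consequences.

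\begin{corollary}\label{cor:integer}
If $\log a_{ij}\in\Z$ for all $(i,j)\in E$, then $\gamma\geq2^{1-n}$ and
$\sigma(A)\leq n\,2^{n+1}$.
\end{corollary}

\begin{proof}
Suppose that $\{1,\dots,n\}$ is partitioned into $k$ groups, and that
$\varphi_i-\varphi_j\in q^{-1}\Z$ whenever $i,j$ are in the same group, for a positive
integer $q\leq2^{n-k}$. This holds for the partition into singletons, with $q=1$.

If $k\geq2$, let $\mu$ be the largest weight of an arc joining distinct groups. Since $M$
is max-balanced, a group entered by an arc of weight $\mu$ is also left by one. So some
$l\geq2$ groups are joined cyclically by such arcs. Summing
$\log\mu\in\Z+\varphi_i-\varphi_j$ over these arcs gives $l\log\mu\in q^{-1}\Z$. Hence
$\varphi_i-\varphi_j\in(lq)^{-1}\Z$ on each of them. We merge the $l$ groups and replace
$q$ by $lq\leq2^{l-1}q$, which preserves the hypothesis.

When one group remains, all the $\log m_{ij}$ lie in $q^{-1}\Z$ with $q\leq2^{n-1}$.
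Thus $\gamma\geq2^{1-n}$, and Theorem~\ref{th:main} applies.
\end{proof}

The second consequence is the formula asked for by \citet{SGG}. The exponent can also be
extracted from \citet{CSM}. When the optimal permutation is unique, it equals the rate in
the upper bound of \citet{MCM}.

\begin{corollary}\label{cor:speed}
Assume that some permutation of non-zero weight is not optimal. For such a permutation
$\pi$, let $N(\pi)$ be the number of its entries which belong to no optimal permutation,
and put
\[
c=\min_\pi\frac{\log\omega_{\mathrm{id}}(A)-\log\omega_\pi(A)}{N(\pi)}\enspace .
\]
Then $\exp(cp)\,(X(p)-X(\infty))$ has a finite non-zero limit as $p\to\infty$.
\end{corollary}

\begin{proof}
Let $\exp(-c')$ be the largest entry of $M$ below $1$. The numerator above equals
$-\sum_i\log m_{i\pi(i)}\geq c'N(\pi)$. An arc of weight $\exp(-c')$ is a lightest arc of
some cycle, and equality holds for this cycle completed by fixed points. So $c=c'$.

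If $m_e<1$, then $x_e(\infty)=0$ and $x_e(p)\sim w_e^*m_e^p$. This is $O(\exp(-cp))$, and
it is of exactly this order for at least one $e$.

If $m_e=1$, then $x_e(p)-x_e(\infty)$ has the sign of $h_e$, where
$h=\log w(p)-\log w^*\in H$. Fix such an edge $e_0$ with $h_{e_0}\neq0$, and let $S$ be a
superlevel set of the potentials of $h$ which separates its ends. Then
$\chi^S_eh_e\geq0$ for all $e$, and $\chi^S$ is orthogonal to $X(p)-X(\infty)$. Hence
\[
|x_{e_0}(p)-x_{e_0}(\infty)|\leq\sum_{e:\,m_e<1}x_e(p)=O(\exp(-cp))\enspace .
\]
So $c$ is the smallest positive exponent which occurs in~\eqref{eq:series} once equal
exponents are collected.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{lemma}\label{lem:linear}
Let $w\in\R^E$ be positive. For all $\xi\in\C^E$ and $\eta\in\C^T$, there is a unique
$h\in H$ such that
\begin{equation}\label{eq:linear}
\sum_{e\in D_f}\chi^f_e\,w_e\,(h_e-\xi_e)=w_f\,\eta_f\qquad(f\in T)\enspace ,
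\end{equation}
and it satisfies $\|h\|\leq2n(\|\xi\|+\|\eta\|)$.
\end{lemma}

\begin{proof}
Consider first a real solution $h$, for real $\xi$ and $\eta$. Let $a<b$ be two
consecutive values taken by its $2n$ potentials, let $S$ be the set of vertices of
potential at least $b$, and let $\chi=\chi^S$. Then $\chi_eh_e\geq(b-a)|\chi_e|$ for all
$e\in E$.

Let $\mu$ be the largest weight $m_f$ of a tree edge with $\chi_f\neq0$. Suppose that
$m_e=\mu$. By~\eqref{eq:basis}, $\chi_e=\sum_f\chi_f\chi^f_e$, and only the $f$ with
$m_f=\mu$ contribute to this sum: $\chi_f\neq0$ forces $m_f\leq\mu$, and $\chi_e^f\neq0$
forces $m_f\geq\mu$. So if we multiply~\eqref{eq:linear} by $\chi_f$ and sum over the
$f\in T$ with $m_f=\mu$, we obtain
\[
\sum_{e\in E:\,m_e=\mu}\chi_e\,w_e\,(h_e-\xi_e)=\sum_{f\in T:\,m_f=\mu}\chi_f\,w_f\,\eta_f\enspace .
\]
With $W=\sum_{e:\,m_e=\mu}|\chi_e|w_e>0$, this gives $(b-a)W\leq W\|\xi\|+W\|\eta\|$.
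There are at most $2n-1$ pairs $(a,b)$, so the bound holds for real solutions.

In particular, the homogeneous system has only the zero solution. As $\dim H=|T|$, the
solution exists and is unique. It has the form $h=B\xi+B'\eta$ for real matrices $B,B'$,
whose absolute row sums are at most $2n$ by the real case. The bound for complex data
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:apriori}, $w(p)$ has a limit point as $p\to\infty$, and this point is a
positive solution of~\eqref{eq:system} for $z=0$. Let $w^*$ be any such solution, define
$R$ from it, and put
\[
\rho=\frac1{4n}\leq\frac18,\qquad r=\frac1{(2n)^4R}\enspace .
\]
For $\|z\|<r$ and $h\in H$ with $\|h\|\leq\rho$, let $\Psi_z(h)$ be the solution
of~\eqref{eq:linear} with $w=w^*$ and
\[
\xi_e=1+h_e-\exp(h_e),\qquad
\eta_f=-\sum_{e:\,(f,e)\in P}\chi_e^f\,z_{fe}\,\frac{w_e^*}{w_f^*}\,\exp(h_e)\enspace .
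\]
Since $\sum_{e\in D_f}\chi_e^fw_e^*=d_f$, we have $\Psi_z(h)=h$ if and only if the vector
$(w_e^*\exp(h_e))_{e\in E}$ solves~\eqref{eq:system}.

We have $\exp(\rho)\leq1.14$ and $n^2rR=\rho^2$. Hence $\|\xi\|\leq0.6\rho^2$ and
$\|\eta\|\leq1.14\rho^2$. As functions of $h$, the vectors $\xi$ and $\eta$ have Lipschitz
constants at most $1.14\rho$ and $1.14\rho^2$. Since $2n=1/(2\rho)$,
Lemma~\ref{lem:linear} shows that $\|\Psi_z(h)\|\leq0.87\rho$, and that $\Psi_z$ has a
Lipschitz constant at most $0.57(1+\rho)<0.65$. The iterates of $\Psi_z$ starting from $0$
are holomorphic in $z$, are real when $z$ is real, and converge uniformly. Their limit
$h(z)$ is therefore a fixed point with the same two properties, and $h(0)=0$.

Let $F_e(z)=w_e^*\exp(h_e(z))$. For $p>p_0$, we have $\|z(p)\|=\theta r<r$. So $F(z(p))$
is a positive solution of~\eqref{eq:system} for $z=z(p)$, which means that
\[
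w(p)=F(z(p))\enspace .
\]
Letting $p\to\infty$ gives $w^*=\lim w(p)$, and so $w^*$ is unique. By
Lemma~\ref{lem:apriori}, $R\leq9^{n-1}$. Thus
$\gamma p_0\leq2(n-1)\log3+4\log(2n)\leq4n$ for all $n\geq2$.

The Taylor series $\sum_kC_{ij}(k)z^k$ of $F_{ij}$ converges absolutely in the polydisk
$\|z\|<r$, which gives~\eqref{eq:series}. The construction of $F$ used only the
system~\eqref{eq:system}, and hence only $E$, $T$ and the sets $D_f$.

Finally, $|F_{ij}/w^*_{ij}-1|\leq1.14\rho\leq1/(3n)$ in the polydisk. We apply Cauchy's
inequality to $\lambda\mapsto F_{ij}(\lambda z(p))$ in the disk $|\lambda|<1/\theta$. It
shows that, for $l\geq1$, the terms of degree $l$ have a sum of modulus at most
$w^*_{ij}\theta^l/(3n)$. Summing over $l\geq N$ gives the bound on the remainder.
\end{proof}

\section{Closed form of the coefficients}\label{sec:closed}

If $A$ is a zero-one matrix, then $w^*$ is its bistochastic scaling. So, in general,
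finding the first coefficient of~\eqref{eq:series} is already a scaling problem. We show
in this section that the difficulty comes only from ties between entries of $M$.

\subsection{Simple matrices}

We call $A$ \emph{simple} if $D_f=\{f\}$ for every diagonal $f$, and if $D_f$ consists of
$f$ and one other edge $f^*$ for every off-diagonal $f\in T$.

\begin{proposition}\label{prop:simple}
For a given pattern $E$, the vectors $(\log a_e)_{e\in E}$ of the matrices which are not
simple lie in finitely many hyperplanes. If $A$ is simple, then $w^*_e=1$ for all $e$,
and $p_0=4\log(2n)/\gamma$.
\end{proposition}

\begin{proof}
Let $f\in T$ be off-diagonal. Since $w^*$ is positive and $d_f=0$, the set $D_f$ contains
an edge $f^*\notin T$ with $\chi^f_{f^*}=-1$. The vector $s=(\log m_e)_{e\in E}$ satisfies
$s_f=0$ for diagonal $f$, and $s_f=s_{f^*}$ for the other $f\in T$. These $2n-1$ relations
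are independent, because each involves its own tree coordinate.

If $A$ is not simple, there is a further non-trivial relation, $s_e=0$ or $s_e=s_{f^*}$,
which involves no tree coordinate. Then $s$ lies in a subspace of codimension $2n$. Now
$(\log a_e)_{e\in E}\in s+H$ and $\dim H=2n-1$, so this vector lies in a proper subspace.
There are finitely many choices for the optimal permutation, the tree and the relations.

If $A$ is simple, the equations~\eqref{eq:system} for $z=0$ read $w_f=1$ or
$w_f=w_{f^*}$. They are solved by the vector of ones, so $R=1$.
\end{proof}

For diagonal $f$, we adopt the conventions $h_{f^*}=0$ and $w_{f^*}=1$. When $A$ is
simple, we define $L:H\to\C^T$ by $(Lh)_f=h_f-h_{f^*}$. Lemma~\ref{lem:linear}, applied
with $w=w^*$ and $\xi=0$, shows that $L$ is invertible and that
\begin{equation}\label{eq:L}
\|h\|\leq2n\|Lh\|\qquad(h\in H)\enspace .
\end{equation}
So there are unique vectors $\nu_e\in\mathbb{Q}^T$ such that
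\[
h_e=\sum_{g\in T}\nu_{e,g}\,(Lh)_g\qquad(h\in H,\ e\in E)\enspace .
\]
For diagonal $f$, we put $\nu_{f^*}=0$.

\subsection{The formula}

Fix $(i,j)\in E$ and $k\in\N^P$. For $f,g\in T$, let
\[
N_f=\sum_ek_{fe},\qquad
q_{fg}=\sum_ek_{fe}\,(\nu_{e,g}-\nu_{f^*,g}),\qquad
\lambda_g=\nu_{(i,j),g}+\sum_{f\in T}q_{fg}\enspace ,
\]
and let $T_k=\{f\in T\mid N_f>0\}$.

\begin{theorem}\label{th:closed}
If $A$ is simple, then~\eqref{eq:series} holds for all $p>4\log(2n)/\gamma$, with
\begin{equation}\label{eq:closed}
C_{ij}(k)=\prod_{(f,e)\in P}\frac{(-\chi^f_e)^{k_{fe}}}{k_{fe}!}\;\cdot
\prod_{f\in T_k}\prod_{l=1}^{N_f-1}(\lambda_f-l)\;\cdot\;
\det\bigl(\lambda_f\delta_{fg}-q_{fg}\bigr)_{f,g\in T_k}\enspace .
\end{equation}
Empty products and the empty determinant are equal to $1$.
\end{theorem}

Series of this shape for the roots of an algebraic equation go back to \citet{Mellin};
see \citet{Sturmfels}, and \citet{KS} for systems. What is specific to the present problem
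is its reduction to such a system, and the domain of convergence. We derive the
coefficients from the following result, in which $[t^N]$ extracts the coefficient of the
monomial $t^N$.

\begin{theorem}[\citealp{Good}]\label{th:good}
Let $G$ and $\phi_1,\dots,\phi_d$ be formal power series in $t_1,\dots,t_d$ over a field
of characteristic zero, with $\phi_f(0)\neq0$ for all $f$. Let $t(s)$ be the unique formal
solution of $t_f=s_f\phi_f(t)$, $1\leq f\leq d$. Then, for $N\in\N^d$,
\[
[s^N]\,G(t(s))=[t^N]\;G\,\prod_f\phi_f^{N_f}\,
\det\Bigl(\delta_{fg}-\frac{t_f}{\phi_f}\frac{\partial\phi_f}{\partial t_g}\Bigr)\enspace .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:closed}]
The range of $p$ comes from Theorem~\ref{th:main} and Proposition~\ref{prop:simple}. Let
$w=F(z)$ and $t_f=w_f/w_{f^*}-1$. Write $(1+t)^\nu=\prod_g(1+t_g)^{\nu_g}$, so that
$w_e=(1+t)^{\nu_e}$ near $z=0$. After division by $w_{f^*}$, the equation of index $f$
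in~\eqref{eq:system} becomes
\[
t_f=\phi_f(t):=\sum_{e:\,(f,e)\in P}\zeta_{fe}\,(1+t)^{\nu_e-\nu_{f^*}},
\qquad\zeta_{fe}:=-\chi^f_ez_{fe}\enspace .
\]
If the sum is empty, then $t_f=0$ and $f$ belongs to no $T_k$, so we discard this index.
We apply Theorem~\ref{th:good} over the field $\mathbb{Q}(\zeta)$, with
$G=(1+t)^{\nu_{(i,j)}}$. The variable $s_f$ multiplies all the $\zeta_{fe}$ with first
index $f$. So the coefficient of $s^N$ consists of the monomials $\zeta^k$ of $F_{ij}$
with $\sum_ek_{fe}=N_f$ for all $f$.

If $N_f=0$, we may set $t_f=0$, and row $f$ of the determinant becomes a row of the
identity matrix. If $N_f>0$, we move the factor $\phi_f^{N_f}$ into row $f$, whose entries
become
\[
\delta_{fg}\,\phi_f^{N_f}-\frac{t_f}{N_f}\,\frac{\partial\phi_f^{N_f}}{\partial t_g}\enspace .
\]
We expand each $\phi_f^{N_f}$ by the multinomial formula and use linearity in each row.
The coefficient of $\zeta^k$ is then
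\[
\frac{\prod_fN_f!}{\prod_{f,e}k_{fe}!}\;[t^N]\,(1+t)^\lambda\,
\det\Bigl(\delta_{fg}-\frac{t_f\,q_{fg}}{N_f(1+t_g)}\Bigr)_{f,g\in T_k}\enspace .
\]
The last determinant equals
\[
\sum_{U\subset T_k}\det(-q_{fg})_{f,g\in U}\prod_{f\in U}\frac{t_f}{N_f(1+t_f)}\enspace ,
\]
and in each term the variables separate. After multiplication by $N_f!$, an index
$f\in U$ contributes $\prod_{l=1}^{N_f-1}(\lambda_f-l)$, and an index $f\in T_k\setminus U$
contributes $\lambda_f$ times the same product. Since
\[
\sum_{U\subset T_k}\det(-q_{fg})_{f,g\in U}\prod_{f\in T_k\setminus U}\lambda_f
=\det(\lambda_f\delta_{fg}-q_{fg})_{f,g\in T_k}\enspace ,
\]
we obtain~\eqref{eq:closed}.
\end{proof}

\begin{example}
The matrix used as an illustration by \citet{SGG}, and its max-balanced scaling, are
\[
A=\begin{pmatrix}1&0.99&0.99\\0.99&1&1/3\\0.25&0.5&1\end{pmatrix},\qquad
M=\begin{pmatrix}1&0.99&\mu\\0.99&1&\mu/2.97\\0.2475/\mu&\mu&1\end{pmatrix},
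\qquad\mu=\sqrt{0.495}\enspace .
\]
Take $T=\{(1,1),(2,2),(3,3),(1,2),(1,3)\}$. The matrix is simple, with $(1,2)^*=(2,1)$ and
$(1,3)^*=(3,2)$, and $\nu_{(1,3)}=(\frac14,\frac14,\frac12,\frac14,\frac12)$. The smallest
gap is $-\log0.99$, attained for $e=(2,1)$ and $f\in\{(1,1),(2,2)\}$. For $k$ supported by
these two pairs, formula~\eqref{eq:closed} gives $-\frac14$ twice in degree one, and
$\frac1{32},\frac5{16},\frac1{32}$ in degree two. All other gaps exceed $0.34$, so
\[
x_{13}(p)=0.495^{p/2}\Bigl(1-\tfrac12\,0.99^p+\tfrac38\,0.99^{2p}+O(0.99^{3p})\Bigr)\enspace .
\]
\end{example}

\section{Lower bounds on the abscissa of convergence}\label{sec:lower}

We now show that neither of the two terms of $p_0$ can be removed, and that the
exponential growth in Corollary~\ref{cor:integer} does occur. In each example the gaps are
integer multiples of $\gamma$, so the $w_e(p)$ are ordinary power series in
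$\exp(-\gamma p)$, with real coefficients.

\subsection{Dependence on the dimension}

\begin{proposition}
For every $n\geq3$, there is a simple matrix with $\gamma=1$ and
$\sigma(A)=\frac12\log(n-2)$.
\end{proposition}

\begin{proof}
Let $\log a_{ij}$ be $0$ if $j=i$, $-1$ if $j\equiv i+1\pmod n$, and $-2$ otherwise. By
Lemma~\ref{lem:cycle}, $M=A$. For the tree formed by the diagonal and the edges $(i,i+1)$,
$i<n$, the matrix is simple, with $(i,i+1)^*=(n,1)$ and $\gamma=1$. Since $A$ is
circulant, $X(p)=A^{(p)}/(1+t+(n-2)t^2)$, where $t=\exp(-p)$. The roots of the denominator
are complex conjugate, of modulus $(n-2)^{-1/2}$.
\end{proof}

\begin{proposition}
For every $n\geq4$, there is a matrix with $\gamma=1$, $R=2^{n-1}$ and
$\sigma(A)\geq n\log2$. For this matrix, $p_0-\sigma(A)\leq4\log(2n)$.
\end{proposition}

\begin{proof}
Let $a_{ij}=1$ for $j\leq i+1$, let $a_{1n}=\exp(-1)$, and let the other entries be zero.
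Again $M=A$ and $\gamma=1$. We take for $T$ the diagonal and the superdiagonal. Put
$t=\exp(-p)$, $\xi=x_{1n}(p)$, and
\[
\alpha_k=\sum_{i\geq k,\,j\leq k}x_{ij},\qquad\beta_k=\sum_{i>k,\,j\leq k}x_{ij}\enspace .
\]
Since $X(p)$ is bistochastic, we have $\alpha_1=\alpha_n=1$, $\alpha_k=1+\xi$ for $1<k<n$,
and $x_{k,k+1}=\beta_k-\xi$. The block $\{i\geq k,\ j\leq k+1\}$ of $X(p)$ has rank one.
Adding up its rows $i>k$ and its columns $j\leq k$ gives a singular $2\times2$ matrix, so
\[
(\alpha_k-\beta_k)(\alpha_{k+1}-\beta_k)=\beta_k(\beta_k-\xi)\enspace .
\]
Hence $\beta_1=\beta_{n-1}=(1+\xi)/2$, and $\beta_k=(1+\xi)^2/(2+\xi)$ for $1<k<n-1$. The
block $\{i\geq k,\ j\leq k\}$ also has rank one, so
$x_{kk}=(\alpha_k-\beta_k)(\alpha_k-\beta_{k-1})/\alpha_k$ for $1<k<n$. The scaling factors
cancel in the following quotient, and we find
\begin{equation}\label{eq:hess}
t=\frac{x_{1n}\prod_{k=2}^{n-1}x_{kk}}{\prod_{k=1}^{n-1}x_{k,k+1}}
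=\frac{\xi(1+\xi)}{(1-\xi)^2}\Bigl(\frac{1+\xi}{2+\xi}\Bigr)^{n-3}\enspace .
\end{equation}
Letting $p\to\infty$ gives $w^*_{1n}=2^{n-3}$, $w^*_{k,k+1}=1/2$, and $w^*_{kk}=1/4$ for
$1<k<n$. So $R=2^{n-1}$.

Suppose that the power series $\xi(t)=2^{n-3}t+\cdots$ converges for $|t|<r$. It then
satisfies~\eqref{eq:hess}, with denominators cleared, in the whole disk. For $-r<t<0$, it
is real and cannot take the values $0$ and $-1$, so it stays in $(-1,0)$. On this interval
the first factor on the right of~\eqref{eq:hess} has modulus at most $1/8$, and the second
at most $2^{3-n}$. Therefore $r\leq2^{-n}$.
\end{proof}

\subsection{Integer weights}

The next construction uses nested cycles, each of which halves a potential. This produces
an exponentially small gap from small integers. One more node then turns the gap into a
square root singularity.

\begin{theorem}\label{th:integer}
For all sufficiently large $n$, there is a positive simple matrix $A$ with
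$\log a_{ij}\in\{-2n,\dots,0\}$ such that $c=1$ and $\sigma(A)\geq2^{n-5}$.
\end{theorem}

\begin{proof}
Let $\gamma=2^{3-n}$. Put $u_1=u_{n-1}=0$, $u_k=2^{1-k}$ for $2\leq k\leq n-2$, and
$u_n=\gamma$. Define $s_{ii}=0$ and
\begin{align*}
s_{1,n-1}=s_{n-1,1}&=1, &
s_{k-1,k}=s_{k1}&=k+u_k\quad(2\leq k\leq n-2),\\
s_{n-2,n}=s_{n,n-2}&=n, &
s_{n1}=s_{n,n-1}&=n+\gamma\enspace ,
\end{align*}
and let $s_{ij}=2n+u_i-u_j$ in the remaining positions. The numbers $s_{ij}-u_i+u_j$ are
integers between $0$ and $2n$, and we take them as $-\log a_{ij}$.

In the matrix $(\exp(-s_{ij}))$, every arc is a lightest arc of some cycle. For $(k-1,k)$
and $(k,1)$, take $1\to2\to\dots\to k\to1$. The arcs with $s_{ij}=1$ and those with
$s_{ij}=n$ form cycles of length two. Together, these arcs form a strongly connected
digraph, and all other arcs are lighter. Hence $m_{ij}=\exp(-s_{ij})$, and $c=1$.

Let $T$ consist of the diagonal, of $(1,n-1)$, of the edges $(k-1,k)$ for
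$2\leq k\leq n-2$, and of $f_0=(n-2,n)$. Each of these edges is a heaviest edge of its
cut, so $T$ has maximal weight. The matrix is simple, the edges $f^*$ being $(n-1,1)$,
$(k,1)$ and $(n,n-2)$. All gaps are multiples of $\gamma$. The pairs $(f_0,(n,1))$ and
$(f_0,(n,n-1))$ have gap $\gamma$, and all other gaps are at least $1/2$. The vector
$\chi=\chi^{f_0}$ equals $1$ on the off-diagonal entries of column $n$, $-1$ on those of
row $n$, and $0$ elsewhere. So $L\chi$ equals $2$ at $f_0$ and $0$ elsewhere.

Assume that all the $w_e$, as power series in $\zeta=\exp(-\gamma p)$, have a radius of
convergence greater than $3/4$. By analytic continuation, they satisfy the equations
of~\eqref{eq:system} for $|\zeta|\leq3/4$, with $z_{fe}=\zeta^{\gamma_{fe}/\gamma}$. They
also satisfy the binomial relations, one for each cycle of the bipartite graph, which hold
on $\exp(H)$. Let $\Gamma$ be the path which runs from $0$ to $3/4$ along the real axis,
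and then to $-3/4$ along the upper half circle. On $\Gamma$, we have
$1/2\leq|1+2\zeta|\leq5/2$. Let $\ell=\frac12\log(1+2\zeta)$ be the continuous branch on
$\Gamma$ which vanishes at $0$. We claim that, everywhere on $\Gamma$,
\begin{equation}\label{eq:boot}
w=\exp(\ell\chi+h)\quad\text{for some }h\in H\text{ with }\|h\|\leq1/10\enspace .
\end{equation}

Suppose that~\eqref{eq:boot} holds at some point of $\Gamma$. Then $1/2\leq|w_e|\leq2$ for
all $e$. Put $\varepsilon=n^2(3/4)^{1/(2\gamma)}$; the constants implied below are
absolute. For $f\neq f_0$, the equation of index $f$ gives
$\exp((Lh)_f)=w_f/w_{f^*}=1+O(\varepsilon)$. Since $|(Lh)_f|\leq1/5$, we get
$(Lh)_f=O(\varepsilon)$. Write $h=\tau\chi+h'$, where $\tau=(Lh)_{f_0}/2$. Then
$\|Lh'\|=O(\varepsilon)$, and $\|h'\|=O(n\varepsilon)$ by~\eqref{eq:L}. The equation of
index $f_0$, divided by $w_{n,n-2}$, now gives
\[
(1+2\zeta)\exp(2\tau)
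=1+\zeta\,\frac{w_{n1}+w_{n,n-1}}{w_{n,n-2}}+O(\varepsilon)
=1+2\zeta+O(n\varepsilon)\enspace ,
\]
because $\chi$ takes the same value on the three entries in the quotient. Hence
$\tau=O(n\varepsilon)$, and $\|h\|=O(n\varepsilon)$. For large $n$, this is less than
$1/20$.

Near this point of $\Gamma$, the logarithm $\ell\chi+h$ of $w$ extends continuously. It
stays in $H$, since its alternating sums along cycles are continuous and lie in
$2\pi\mathrm{i}\Z$. So the set of points where~\eqref{eq:boot} holds is open in $\Gamma$.
It is also closed and contains $0$, which proves the claim.

At $\zeta=-3/4$, we have $\operatorname{Im}\ell=\pi/2$. By~\eqref{eq:boot}, $w_{f_0}$ is
non-zero and its argument is within $1/10$ of $\pi/2$. But $w_{f_0}$ is the value of a
real power series at a real point, a contradiction. Thus one of the radii is at most
$3/4$, and $\sigma(A)\geq\gamma^{-1}\log(4/3)\geq2^{n-5}$.
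\end{proof}

\begin{remark}
Theorem~\ref{th:integer} shows that, in Theorem~\ref{th:main}, $\gamma$ cannot be replaced
by the speed $c$, nor by the difference between the two best values of
$\log\omega_\pi(A)$, even at the cost of a factor polynomial in $n$.
\end{remark}

\section{Conclusion}

We made effective the expansion of $X(p)$ as a generalized Dirichlet series. The exponents
come from the max-balanced scaling and one spanning tree, the remainder is bounded at
every order, and for generic matrices all coefficients are given by a closed formula. The
worst-case abscissa of convergence is of order $n/\gamma$ in general and of order
$(\log n)/\gamma$ for simple matrices. For integer weights it is $2^{n+O(\log n)}$, so the
punctured disk of \citet{SGG} can be doubly exponentially small.

The expansion is built from an optimal permutation, so it describes the path $X(p)$ and is
not a new method for finding that permutation. The best constants in the first two
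estimates, and the factor of order $n$ in the third, remain open.

\end{document}
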